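\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Expansion of a phase field model for rods]{Expansion to order $\eps$ of a phase field model for the shape optimization of inextensible rods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dondl, Maione and Wolff-Vorbeck proved that their phase field model for optimizing the bending and torsional rigidities of a two-material rod $\Gamma$-converges to a perimeter penalized problem. For smooth cross-sections, assumed convex if the bending anisotropy is penalized, we describe the model up to an error $o(\eps)$, for every volume fraction and every contrast. To this order it is equivalent to the sharp interface problem with the stiff material kept at distance about $\eps|\log\eps|/\sqrt2$ from the boundary, plus three explicit energies of order $\eps$: a torsional interface energy, a bulk energy and an entropy of the contact pressure. We deduce the optimal convergence rate of the minimal values and selection criteria for optimal shapes, and we compute the expansion for the circular tube.
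\end{abstract}
\maketitle

\section{Introduction}

The response of a thin elastic rod to bending and twisting is governed by a few rigidities, which depend on how the materials are arranged in its cross-section $S\subset\R^2$. They were derived from nonlinear elasticity by Mora and M\"uller \cite{MM} and, for non-homogeneous rods, by Neukamm \cite{N}. Motivated by the morphology of plant stems, Dondl, Maione and Wolff-Vorbeck \cite{DMW} studied the minimization of
\[
J_0(E)=D(1_E)+\gamma P(E),\qquad D:=\sigma_1D_{\rm mean}+\sigma_2RM+\sigma_3\mu_{\rm norm}D_T,
\]
among sets $E\subset S$ of given area $M\in(0,|S|)$. Here $E$ is occupied by the stiff material, and $S\setminus E$ by a material whose moduli are smaller by a factor $c\in(0,1)$. The principal bending rigidities are $D_{\rm mean}\pm RM$, the torsional rigidity is $\mu_{\rm norm}D_T$, and $P$ is the perimeter in $\R^2$, so that contact with $\partial S$ is charged. The weights are $\sigma_1,\sigma_2,\sigma_3\in\R$ and $\gamma>0$. The phase field approximation is
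\[
J_\eps=D+\gamma G_\eps,\qquad G_\eps(\varphi):=6\sqrt2\int_S\Big(\frac\eps2|\nabla\varphi|^2+\frac{\varphi^2(1-\varphi)^2}{4\eps}\Big),
\]
defined on $\mathcal U_{\rm ad}:=\{\varphi\in W^{1,2}_0(S):0\le\varphi\le1,\ \int_S\varphi=M\}$. Building on \cite{Mo,ORS}, it is shown in \cite[Theorem 3.4 and Corollary 3.5]{DMW} that $J_\eps$ $\Gamma$-converges to $J_0$ in $L^1(S)$ and that minimizers converge along subsequences. This leaves open how large the error is, and which optimal shapes are selected.

Such questions are the object of asymptotic developments by $\Gamma$-convergence \cite{AB,BT}. For the Ginzburg--Landau energy alone, the term of order $\eps$ under a mass constraint was studied by Dal Maso, Fonseca and Leoni \cite{DFL}, with Dirichlet data and a droplet that fits in the domain, and by Leoni and Murray \cite{LM}, without boundary conditions. Both works use rearrangements, which do not preserve the rigidities. Fonseca, Kreutz and Leoni \cite{FKL1,FKL2} treated Dirichlet data without a mass constraint, and found a term of order $\eps|\log\eps|$, with remainder $o(\eps|\log\eps|)$, when the datum touches a well. They assume that the limit has no interface inside the domain, as do Colasanto and Steinke \cite{CS} for subquadratic wells. We know of no such development for a design problem with a state equation.

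Here we expand $J_\eps$ up to $o(\eps)$, and hence beyond the logarithmic term. Set
\[
\eta:=\sqrt2\,\eps,\qquad\delta_\eps:=\tfrac12\eta|\log\eta|,\qquad\sigma:=\sigma_3\mu_{\rm norm}.
\]
To a minimizer $E$ of $J_0$ we associate its Prandtl stress function $\Phi$, the derivative $g$ of the Lagrangian with respect to $\varphi$, and the pressure $p\ge0$ on the contact set $\Sigma=\partial E\cap\partial S$ (see Definition \ref{def:K}). The coefficients of the expansion are $\Pi(E):=\int_\Sigma p$ and
\begin{equation}\label{K}
\begin{split}
K(E):={}&\sigma\frac{(1-c)|\log c|}{c}\int_{\partial E}(\partial_\tau\Phi)^2-\frac1{12\gamma}\Big(\int_Eg_+^2+\int_{S\setminus E}g_-^2\Big)\\
&+\frac12\int_\Sigma p\Big(1+\log\frac{12\gamma}{p}\Big).
\end{split}
\end{equation}
Our main result, Theorem \ref{main}, says that at every minimizer $E$, and up to $o(\eps)$, the functional $J_\eps$ is equivalent to $J_0+\eta K(E)$ restricted to sets at distance at least $\delta_\eps$ from $\partial S$. It also identifies the $\Gamma$-limits of $J_\eps-\min J_0$ at the scales $\eps|\log\eps|$ and $\eps$. For instance, let $m(\delta)$ be the minimum of $J_0$ among sets at distance at least $\delta$ from $\partial S$. If $E$ is unique up to symmetries, then
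\[
\min J_\eps=m(\delta_\eps)+\eta K(E)+o(\eps),\qquad m(\delta)=\min J_0+\delta\,\Pi(E)+o(\delta).
\]

Throughout, $S$ is bounded, open and connected, possibly with holes, and
\begin{equation}\label{H}
\partial S\text{ is smooth, and either }\sigma_2\le0\text{ or }S\text{ is convex}.
\end{equation}
This is more than the Lipschitz boundary needed for the leading order in \cite{DMW}, but it covers all the experiments of that paper. No regularity, uniqueness or non-degeneracy of the optimal shapes is assumed.

Several ideas come from earlier work. The exponential repulsion of an interface by a wall, and the logarithmic layer it creates, are classical in wetting theory \cite{Ca} and were analysed in a planar model problem in \cite{BBG}. Lemma \ref{layer} is a version of the thin inclusion formula of \cite{BFV}, in which the geometry of the layer is controlled only through its energy. The use of a penalized perimeter problem to gain regularity follows the selection principle of \cite{CL}. The sources of the auxiliary regularity result, Proposition \ref{reg}, are listed before its statement.

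In Section \ref{sec:model} we compute the effect of a thin transition layer on the torsional rigidity. In Section \ref{sec:opt} we study the optimal shapes, prove matching lower and upper bounds for $J_\eps$, and deduce Theorem \ref{main} and Corollary \ref{cor}. Section \ref{sec:ex} contains two explicit examples, which show that both scales occur.

\section*{Notation}

\begin{itemize}
\item We write $x=(x_2,x_3)$, $x^\perp=(x_3,-x_2)$, $t_\pm=\max\{\pm t,0\}$ and $0\log0=0$. Integrals over curves are taken with respect to $\mathcal H^1$.
\item Sets are identified with their characteristic functions, converge in $L^1$, and phase fields are extended by zero outside $S$.
\item $\nu$, $\tau$, $\kappa$ are the outer normal, a unit tangent and the curvature (positive for discs) of a set. For $S$ we write $n$ and $\kappa_S$.
\item $d_F$ is the signed distance from $\partial F$, positive in $F$. We put $d=d_S$ and $S_t=\{d>t\}$, and fix $X_0\in C_c^\infty(\R^2;\R^2)$ equal to $-\nabla d$ near $\partial S$.
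\item $H(t)=3t^2-2t^3$. Note that $|s-t|^2\le|H(s)-H(t)|\le\frac32|s-t|$ on $[0,1]$, and that
\[
G_\eps(\varphi)=3\int_S\Big(\eta|\nabla\varphi|^2+\frac{\varphi^2(1-\varphi)^2}\eta\Big)\ge\int_S|\nabla H(\varphi)|.
\]
\item $m_0=\min J_0$, and $\cM$ is the set of minimizers of $J_0$.
\end{itemize}

\section{The rigidities of non-homogeneous elastic rods}\label{sec:model}

\subsection{Torsion functions and stress functions}

We recall the model from \cite{DMW}. For $\varphi:S\to[0,1]$ let $u=u^\varphi=c+(1-c)\varphi$, and let $\bar x=\int_Sux/\int_Su$. Identifying $\R^2$ with $\mathbb C$, we have
\[
D_{\rm mean}=\frac{E_{\rm norm}}2\int_Su|x-\bar x|^2,\qquad RM=|V|,\qquad V:=\frac{E_{\rm norm}}2\int_Su\,(x-\bar x)^2,
\]
where $E_{\rm norm}>0$ is the Young modulus of the stiff material. Thus $D_{\rm mean}$ and $V$ are smooth functions of the moments of $\varphi$ of degree at most two. With $\mathcal H=\{\Phi\in W^{1,2}(\R^2):\nabla\Phi=0\text{ outside }S\}$,
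\begin{equation}\label{DT}
D_T(\varphi)=\min_{w\in W^{1,2}(S)}\int_Su|\nabla w+x^\perp|^2=\max_{\Phi\in\mathcal H}\Big(4\int_{\R^2}\Phi-\int_S\frac{|\nabla\Phi|^2}u\Big).
\end{equation}
The optimizers give the strain $e=\nabla w+x^\perp$ and the stress $s=ue=-(\nabla\Phi)^\perp$, which is orthogonal to all gradients in $L^2(S)$. A subscript $F$ refers to $\varphi=1_F$. If $e_F$ is bounded, the orthogonality of $s$ and $s_F$ to $e-e_F$ gives
\begin{equation}\label{ident}
\begin{gathered}
D_T(\varphi)-D_T(F)=\int_S(u-u_F)\,e\cdot e_F,\\
\|e-e_F\|_2+\|s-s_F\|_2\le C\|e_F\|_\infty\|\varphi-1_F\|_2,
\end{gathered}
\end{equation}
and therefore
\begin{equation}\label{lip}
|D(\varphi)-D(F)|\le C(1+\|e_F\|_\infty^2)\|\varphi-1_F\|_1.
\end{equation}

We use the following estimate of Li and Vogelius \cite[Theorem 1.1]{LV}, see also \cite{LN}. Let finitely many disjoint $C^{1,\alpha}$ graphs divide a square into regions, on each of which $a>0$ is constant, and let $\dv(a\nabla v)=h\in L^\infty$. Then, in a smaller concentric square, the $C^{0,\beta}$ norm of $\nabla v$ on each region is at most $C(\|v\|_2+\|h\|_\infty)$. The constants $\beta>0$ and $C$ depend on $\alpha$, the squares, the bounds on $a$ and the number and $C^{1,\alpha}$ norms of the graphs, but not on the distance between the graphs.

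\begin{lemma}\label{holder}
Let $F\subset S$ be an open set with $C^{1,\alpha}$ boundary, possibly touching $\partial S$. There are $e^\pm\in C^{0,\beta}(\overline S;\R^2)$ such that $e_F=e^+$ in $F$, $e_F=e^-$ in $S\setminus\overline F$, and
\[
e^+\cdot\tau=e^-\cdot\tau,\qquad e^+\cdot\nu=c\,e^-\cdot\nu\qquad\text{on }\partial F.
\]
Their norms are bounded in terms of $S$, $c$ and the $C^{1,\alpha}$ character of $\partial F$.
\end{lemma}

\begin{proof}
If $\overline F\subset S$, apply the above estimate to $-\dv(\nabla\Phi_F/u_F)=2$. Near $\partial S$, first flatten the boundary conformally, subtract the boundary value of $\Phi_F$ and reflect oddly. The coefficient stays piecewise constant and the right-hand side stays bounded. An arc of $\partial F$ close to $\partial S$ is almost parallel to it, so it and its reflection are disjoint graphs. Now extend the two restrictions of $e_F$ to $\overline S$. The identities on $\partial F$ are the transmission conditions. For general $F$, apply this to $(\id-tX_0)(F)$ and let $t\downarrow0$, using \eqref{ident} and the Arzel\`a--Ascoli theorem.
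\end{proof}

Define $T_1,T_2\in C^{0,\beta}(\overline S)$ by $T_1+T_2=|e^+|^2$ and $T_1+T_2/c^2=|e^-|^2$. Then
\begin{equation}\label{T}
T_1+\frac{T_2}{u_F^2}=|e_F|^2\ \text{ in }S,\qquad T_1=(e^+\cdot\tau)^2,\quad T_2=(e^+\cdot\nu)^2\ \text{ on }\partial F.
\end{equation}

\subsection{The torsional rigidity of a transition layer}

\begin{definition}
A family of open sets $F\subset S$ is \emph{regular} if its members satisfy interior and exterior ball conditions with a common radius $2r_0$. A function $\varphi:S\to[0,1]$ is \emph{$\delta$-close} to $F$ if
\[
\|\varphi-1_F\|_1\le\delta\qquad\text{and}\qquad|DH(\varphi)|(\R^2)\le P(F)+\delta.
\]
\end{definition}

\begin{lemma}\label{layer}
For each regular family there is $\theta\in(0,\beta]$ such that, uniformly for $F$ in the family and $\varphi$ $\delta$-close to $F$,
\[
D_T(\varphi)-D_T(F)=\int_S\Big[T_1(u-u_F)-T_2\Big(\frac1u-\frac1{u_F}\Big)\Big]+O(\delta^{1+\theta})\quad\text{as }\delta\to0.
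\]
\end{lemma}

\begin{proof}
In $\{|d_F|<r_0\}$ we use the bi-Lipschitz coordinates $(y,t)$, where $y$ is arclength on $\partial F$ and $t=d_F$, and we extend $\tau,\nu$ constantly in $t$. Then $\partial_\tau z\,dx=\partial_yz\,dy\,dt$. Put $\psi=H(\varphi)$, $\rho=\delta^{3/5}$ and $U=\{|d_F|<\rho\}$.

\emph{Step 1: the layer is thin and flat.} The field $\xi=(1-|d_F|/r_0)_+\nabla d_F$ is Lipschitz, and $\int\xi\cdot D\psi=P(F)-\int(\psi-1_F)\dv\xi$. Hence $\int(|D\psi|-\xi\cdot D\psi)\le C\delta$. For a unit vector $\omega$, the quantity $1-\xi\cdot\omega$ is at least $\min\{1,|d_F|/r_0\}$, and at least $(\omega\cdot\tau)^2/2$ where $|d_F|<r_0$. With the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{tilt}
|D_\tau\psi|(\{|d_F|<r_0\})\le C\delta^{1/2},
\end{equation}
as well as
\[
|D\psi|(\{|d_F|>\rho/2\})\le C\delta\rho^{-1},\qquad|D_\tau\psi|(\{\rho/2<|d_F|<r_0\})\le C\delta\rho^{-1/2}.
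\]
Let $z$ be $\psi-1_F$ times a cut-off function of $t$, equal to one for $\rho\le|t|\le r_0/2$ and supported in $\rho/2<|t|<r_0$. Gagliardo's inequality gives
\[
\|z\|_2^2\le C\|\partial_tz\|_1(\|\partial_yz\|_1+\|z\|_1)\le C\delta^2\rho^{-3/2}=C\delta^{11/10}.
\]
On $\{|d_F|>r_0/2\}$ the Sobolev inequality bounds $\int|\psi-1_F|^2$ by $C\delta^2$. Thus $\int_{S\setminus U}|\varphi-1_F|^4\le C\delta^{11/10}$ and, by interpolation with the $L^1$ bound,
\begin{equation}\label{out}
\int_{S\setminus U}|\varphi-1_F|^2\le C\delta^{31/30}.
\end{equation}

\emph{Step 2: reduction to $U$.} By \eqref{T}, the integrands in \eqref{ident} and in the statement differ by at most $C|u-u_F|(|e-e_F|+|u-u_F|)$. By \eqref{ident} and \eqref{out}, the region $S\setminus U$ contributes $O(\delta^{1+1/60})$ to the error. In $U\cap S$,
\[
(u-u_F)\,e\cdot e_F=(u-u_F)(e\cdot\tau)(e_F\cdot\tau)-\Big(\frac1u-\frac1{u_F}\Big)(s\cdot\nu)(s_F\cdot\nu).
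\]
Replacing $T_1$, $T_2$, $e_F\cdot\tau$ and $s_F\cdot\nu$ by their values at $t=0$ costs $O(\rho^\beta\delta)$. What remains are two integrals of the form $\pm\iint_{|t|<\rho}h\,\partial_yz$, with
\[
h=(u-u_F)(e^+\cdot\tau)(y),\quad z=w-w_F,
\]
and with $h=(1/u-1/u_F)(e^+\cdot\nu)(y)$, $z=\Phi-\Phi_F$. In both cases $h=0$ outside $S$, and $z$ extends to $\R^2$ with $\|\nabla z\|_2^2\le C\delta$.

\emph{Step 3: tangential averaging.} Let $\ell=\delta^{11/20}$, and denote by a subscript $\ell$ the average over $(y-\ell,y+\ell)$. Since $u_F$ depends only on $t$, and squared increments of $\varphi$ are bounded by increments of $\psi$, \eqref{tilt} gives
\[
\|h-h_\ell\|_{L^2(U)}^2\le C(\ell\delta^{1/2}+\ell^{2\beta}\delta).
\]
The difference quotient $v=\partial_yz_\ell$ satisfies $\|v\|_2+\ell\|\partial_tv\|_2\le C\delta^{1/2}$ on $\{|t|<r_0\}$. Hence $\sup_t\int v^2dy\le C\delta/\ell$ and $\|v\|_{L^2(U)}^2\le C\delta\rho/\ell$. Since $\ell\delta^{1/2}=\delta\rho/\ell=\delta^{21/20}$, we conclude that
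\[
\iint_{|t|<\rho}h\,\partial_yz=\iint_{|t|<\rho}(h-h_\ell)\,\partial_yz+\iint_{|t|<\rho}h\,v=O(\delta^{1+\theta}).\qedhere
\]
\end{proof}

\section{Optimization of the rigidities beyond the leading order}\label{sec:opt}

In the first two subsections, $E\in\cM$ is fixed.

\subsection{Optimal shapes of the perimeter penalized problem}

We begin with two standard facts. Let $\Omega$ be a bounded $C^{1,1}$ open set, and let $\xi$ be a Lipschitz extension of its outer normal with $|\xi|\le1$. The divergence theorem and the submodularity of $P$ give, for bounded sets $A$,
\begin{equation}\label{calib}
P(A)\ge P(\Omega)+\int(1_A-1_\Omega)\dv\xi,\qquad P(A\cap\Omega)\le P(A)-\int_{A\setminus\Omega}\dv\xi.
\end{equation}
Next, fix $X\in C_c^\infty(S;\R^2)$ with $\int_E\dv X=1$. If $A\subset S$ and $|A\Delta E|$ is small, then $(\id+tX)(A)$ has area $M$ for some $|t|\le2||A|-M|$. By a change of variables in \eqref{DT}, this deformation changes $J_0$ by at most $C(1+P(A))|t|$. As $D$ is bounded, it follows that
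\begin{equation}\label{pen}
J_0(A)+C_0\big||A|-M\big|\ge m_0\qquad\text{for }A\subset S\text{ with }|A\Delta E|\text{ small}.
\end{equation}

To apply Lemma \ref{layer} we need $E$ to be regular up to $\partial S$, and we include a proof. Its first two steps follow the partial regularity theory of \cite{AmB,Lin,FJ}; the components of planar minimizers were studied in \cite{La}. The last two steps have counterparts for the Mumford--Shah functional in the work of Deangelis, who uses a finite boundary measure in \cite{De2} and translations of bounded pieces in \cite{De1} (see also \cite{OA} for the Mumford--Shah conjecture). The mechanism behind Step 4(b) is Earnshaw's theorem of electrostatics.

We use two known results. A planar set that minimizes the perimeter in balls $B_r$ up to an error $Cr^{1+2\alpha}$, $0<\alpha<1/2$, has $C^{1,\alpha}$ boundary \cite{Ta}. In a planar domain, a solution of $\dv(a\nabla v)=0$, with $a$ measurable and between two positive constants, is constant if it is constant on an open subset \cite{AM}.

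\begin{proposition}\label{reg}
Up to a null set, $E$ is open and its boundary in $\R^2$ is a finite union of disjoint closed $C^{1,1}$ curves.
\end{proposition}

\begin{proof}
It is enough to show that $P(E)\le P(A)+C|A\Delta E|$ for bounded $A\subset\R^2$ with $|A\Delta E|$ small, because then $\partial E$ is $C^1$ with bounded curvature. If $\sigma=0$, this follows from \eqref{calib} and \eqref{pen}. If $\sigma\ne0$, it follows in the same way from \eqref{lip} and Lemma \ref{holder}, once $\partial E$ is known to be $C^{1,\alpha}$. To prove the latter, set
\begin{align*}
\mathcal F(A,v')&=P(A)+\int_Sa_A|\nabla v'+x^\perp|^2,&a_A&=\frac{\sigma u_A}\gamma,&&\text{if }\sigma>0,\\
\mathcal F(A,v')&=P(A)+\int_Sa_A|\nabla v'|^2-\frac{4|\sigma|}\gamma\int_{\R^2}v',&a_A&=\frac{|\sigma|}{\gamma u_A},&&\text{if }\sigma<0,
\end{align*}
and let $v=w_E$ and $v=\Phi_E$, respectively. By \eqref{DT} and \eqref{pen},
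\begin{equation}\label{joint}
\mathcal F(E,v)\le\mathcal F(A,v')+C|A\Delta E|
\end{equation}
for $A\subset S$ near $E$ and all $v'$ in $W^{1,2}(S)$, respectively $\mathcal H$. We call the phase with the smaller coefficient \emph{weak}. For $x\in\overline S$ put
\[
\Theta(x,r)=\sqrt r+\frac1r\int_{B_r(x)\cap S}|\nabla v|^2.
\]

\emph{Step 1: blow-ups.} Fill $B_r(x)\cap S$ with the weak phase, and replace $v$ there by the minimizer $v'$ of the resulting constant coefficient problem. Then \eqref{joint} gives $P(E;B_r(x))+\int|\nabla(v-v')|^2\le Cr$. The Lipschitz estimate for $v'$ yields $\Theta(x,tr)\le Ct\Theta(x,r)+C/t$ for $t\le1/2$. Hence $\Theta$ is uniformly bounded for small $r$.

Let $x_j\in\overline S$, $r_j\to0$, $r_j/\lambda_j^2\to0$, and consider
\[
E_j=\frac{E-x_j}{r_j},\qquad v_j=\frac{v(x_j+r_j\,\cdot)-\text{const}}{\lambda_j\sqrt{r_j}}
\]
in a ball about $0$ in which $\nabla v_j$ is bounded in $L^2$. Along a subsequence, the rescaled domains converge smoothly to a plane or half-plane $\Omega$, $E_j\to E_\infty$ locally, and $v_j\rightharpoonup v_\infty$. The limit solves $\dv(a_{E_\infty}\nabla v_\infty)=0$ in $\Omega$. On $\partial\Omega$ it has zero flux if $\sigma>0$, and is constant if $\sigma<0$. Flattening $\partial S$ and testing with cut-offs of $v_j-v_\infty$ shows that the gradients converge strongly in smaller balls.

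\emph{Step 2: small $\Theta$ implies regularity.} We claim that there is $\eps_0>0$ such that $\Theta(x,r)<\eps_0$ implies $\Theta(x,tr)\le t^{1/4}\Theta(x,r)$ for some $t\in[\eps_0,1/2]$. Otherwise, blow up a sequence of counterexamples with $\lambda_j^2=\Theta(x_j,r_j)\to0$. This gives
\[
\sqrt t+\frac1t\int_{B_t\cap\Omega}|\nabla v_\infty|^2\ge t^{1/4}\qquad\text{for all }t\le1/2.
\]
By \eqref{joint} with $v'=v$ and \eqref{calib}, the set $E_\infty\subset\Omega$ minimizes the perimeter in $B_1$. So near $0$ its boundary is empty or a line through $0$, and this line is $\partial\Omega$ if $0\in\partial\Omega$. In all cases $v_\infty$ is Lipschitz near $0$, a contradiction.

If $\liminf_{r\to0}\Theta(x,r)=0$, iteration gives $\Theta(x',r)\le Cr^{1/4}$ for all $x'$ near $x$ and small $r$. By \eqref{joint} and \eqref{calib}, $E$ then minimizes the perimeter near $x$ up to $Cr^{5/4}$, and $\partial E$ is $C^{1,1/8}$ there. It remains to show that this lower limit vanishes at each $x\in\overline S$. We blow up with $x_j=x$ and $\lambda_j=1$.

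\emph{Step 3: boundary points.} Let $x\in\partial S$. The map $Y_t=\id-tX_0$ sends $S$ onto $S_t$.

If $\sigma>0$, test \eqref{joint} with $A=Y_t^{-1}(E\cap S_t)$ and $v'=v\circ Y_t$. With \eqref{calib} this gives $\int_{S\setminus S_t}|\nabla v|^2\le Ct$. Hence the trace of $v$ lies in $W^{1,2}(\partial S)$, and its oscillation on $\partial S\cap B_r(x)$ is $o(\sqrt r)$. Thus $v_\infty$ is constant on $\partial\Omega$.

If $\sigma<0$, test with $A=Y_t(E)$ and $v'=v\circ Y_t^{-1}+\min\{d_+,t\}\,\zeta\circ Y_t^{-1}$, where $\zeta\in C_c^\infty(\R^2)$. Dividing by $t$ and letting $t\downarrow0$, we find
\[
2\int_S\Big(a_E\nabla v\cdot\nabla\zeta-\frac{2|\sigma|}\gamma\zeta\Big)+\frac{|\sigma|}{\gamma c}\int_{\partial S}\zeta^2\ge-C,
\]
with $C$ independent of $\zeta$. Hence the flux of $v$ lies in $L^2(\partial S)$, and its $L^1$ norm on $\partial S\cap B_r(x)$ is $o(\sqrt r)$. Thus $v_\infty$ has zero flux on $\partial\Omega$.

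In both cases $v_\infty$ extends by a constant to a solution in $\R^2$. So it is constant, and $\Theta(x,r_j)\to0$.

\emph{Step 4: interior points.} Let $x\in S$, and now write $v,a$ for $v_\infty,a_{E_\infty}$. The limit minimizes $P+\int a|\nabla v|^2$ under compactly supported changes of the set and the function. This follows by gluing competitors to $E_j$ along almost any circle and using the strong convergence of $\nabla v_j$. Its energy in $B_r$ is at most $Cr$ for every $r>0$. We may assume that $v$ is not constant, so that $\nabla v$ vanishes on no open set.

Step 2 applies to this minimizer, and $r^{-1}\int_{B_r(y)}|\nabla v|^2\to0$ for $\mathcal H^1$-a.e.\ $y$. Hence the support $W$ of the weak phase coincides with that phase a.e., it is the closure of its interior, and $\partial W$ is a $C^1$ interface near $\mathcal H^1$-almost all of its points.

(a) \emph{If $Q\subset W$ is compact and connected, then $\conv Q\subset W$.} Almost every line meets $W$ in a locally finite union of non-degenerate closed intervals. If the line meets $\conv Q$, then it meets $Q$, so adding $\conv Q$ does not increase the number of endpoints. By Crofton's formula, adding $\conv Q$ to $W$ does not increase the perimeter. Minimality gives $\nabla v=0$ a.e.\ on $\conv Q\setminus W$. This proves (a) if $\conv Q$ has interior points; otherwise $\conv Q=Q$.

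(b) \emph{$W$ is not a disjoint union of closed sets $W_0,W_1$ with $W_1$ compact and non-empty.} Suppose it is. Then $\R^2\setminus W_1$ is connected, since adding a bounded component of it to $W$ would lower the energy. Let $k=1-c$, so that $a$ is a multiple of $1-k1_W$, and let $\Psi_i=k1_{W_i}\nabla v$. Let $v_1$ be the decaying solution of $\Delta v_1=\dv\Psi_1$, and let $v_0=v-v_1$. Then $\Delta v_0=\dv\Psi_0$, so $v_0$ is harmonic near $W_1$. For small $y\in\R^2$ put
\[
W^y=W_0\cup(W_1+y),\qquad v^y=v_0+v_1(\cdot-y),\qquad\Psi^y=\Psi_0+\Psi_1(\cdot-y).
\]
The perimeter is unchanged. Since $v^y-v=O(|x|^{-2})$ and $\nabla(v^y-v)=O(|x|^{-3})$, a cut-off at infinity shows that $(W^y,v^y)$ is a legitimate competitor. Pointwise,
\[
(1-k1_{W^y})|\nabla v^y|^2=|\nabla v^y|^2-2\Psi^y\cdot\nabla v^y+\tfrac1k|\Psi^y|^2-\tfrac1k1_{W^y}|\Psi^y-k\nabla v^y|^2.
\]
Subtract the same identity for $y=0$ and integrate. Using translation invariance and $\int(\nabla v_0-\Psi_0)\cdot\nabla(v^y-v)=0$, we obtain
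\[
\frac1k\int_{W^y}|\Psi^y-k\nabla v^y|^2\le-2\int\Psi_1\cdot\big(\nabla v_0(\cdot+y)-\nabla v_0\big).
\]
The right-hand side is harmonic in $y$, non-negative and zero at $y=0$. Hence both sides vanish for all small $y$.

If $W_0\neq\emptyset$, this gives $\nabla v_1(\cdot-y)=\nabla v_1$ on $W_0$. By analyticity and decay, $v_1=0$ outside $W_1$, and so $\int\Psi_1\cdot\nabla v_0=\int\nabla v_1\cdot\nabla v_0=0$. If $W_0=\emptyset$, then $v_0$ is constant by the growth bound, and again $\int\Psi_1\cdot\nabla v_0=0$. Since $\|\nabla v_1\|_2\le\|\Psi_1\|_2$,
\[
\frac1k\int|\Psi_1|^2=\int\Psi_1\cdot\nabla v=\int\Psi_1\cdot\nabla v_1\le\int|\Psi_1|^2.
\]
Thus $\nabla v=0$ on $W_1$, a contradiction.

(c) By (a), the relation $[y,y']\subset W$ is an equivalence on $W$, with closed convex classes. Each class is unbounded. Indeed, if the component of $y$ in $W\cap\overline B_R(y)$ missed $\partial B_R(y)$, it would lie in a relatively open compact subset missing $\partial B_R(y)$, contrary to (b). The boundary of a class other than $\R^2$ lies in $\partial W$ and has length at least $R/2$ in $B_R$ for large $R$. So there are finitely many classes, and near $0$ the set $W$ is empty or convex.

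Blow up $v$ once more at $0$. The limit solves an equation whose coefficient is constant on two sectors, of angles $\omega\in[0,\pi]$ and $2\pi-\omega$, and its energy in $B_r$ is at most $Cr$ for all $r$. By separation of variables it is homogeneous of degree $1/2$, up to a constant. For this degree, the monodromy matrix of the angular equation has determinant $1$ and trace
\[
-2\cos^2(\omega/2)-(c+1/c)\sin^2(\omega/2)<0,
\]
so there is no non-zero periodic solution. The second blow-up is therefore constant, and $\liminf_{r\to0}\Theta(x,r)=0$ by strong convergence.
\end{proof}

We turn to the optimality conditions. Let $\Gamma=\partial E\cap S$, which is not empty, and $\Sigma=\partial E\cap\partial S$. Since $RM$ is not differentiable where $V=0$, we set
\[
(\hat D,N)=\begin{cases}\big(D-\sigma_2RM,\ (\int\varphi,V)\big)&\text{if }\sigma_2\ne0\text{ and }V(E)=0,\\ \big(D,\ \int\varphi\big)&\text{otherwise}.\end{cases}
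\]
So $N$ takes values in $\R^3$ or in $\R$. For a multiplier $\lambda$, to be chosen, let
\[
L=\hat D-\lambda\cdot N,\qquad\cL(A)=L(A)+\gamma P(A).
\]
Note that $D-L$ is a function of $N$. Near $E$, the functional $L-\sigma D_T$ is a smooth function of the moments, and its derivative at $F$ is given by a quadratic polynomial $b_F$. Define
\[
f_F=b_F+\sigma(1-c)(T_1+T_2/c),\qquad h_F=\sigma(1-c)^2T_2/c.
\]
For $F$ near $E$ in a regular family and $\varphi$ $\delta$-close to $F$, Lemma \ref{layer} becomes
\begin{equation}\label{exp}
L(\varphi)-L(F)=\int_S\Big[f_F(\varphi-1_F)+h_F\frac{\varphi(1-\varphi)}{u^\varphi}\Big]+O(\delta^{1+\theta}).
\end{equation}
We drop the subscript when $F=E$. In particular, if $(\id+tX)(E)\subset S$, then, uniformly for $X$ bounded in $C^2$,
\begin{equation}\label{var}
\cL((\id+tX)(E))=\cL(E)+t\int_{\partial E}(\gamma\kappa+f)X\cdot\nu+O(|t|^{1+\theta}).
\end{equation}

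\begin{lemma}\label{mult}
There are $X_i\in C_c^\infty(S;\R^2)$, $i\ge1$, such that the derivative of $\mu\mapsto N((\id+\sum\mu_iX_i)(E))$ at $0$ is the identity. There is a unique $\lambda$ such that $\gamma\kappa+f=0$ on $\Gamma$. For this $\lambda$, the function $p:=-\gamma\kappa_S-f$ is non-negative a.e.\ on $\Sigma$, and there are sets $E_t\subset S_t$ of area $M$, converging to $E$ as $t\downarrow0$, with
\begin{equation}\label{push}
J_0(E_t)=m_0+t\int_\Sigma p+O(t^{1+\theta}).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is clear if $N=\int\varphi$, so let $\sigma_2\neq0$ and $V(E)=0$. The variation of $V$ along $X\in C_c^\infty(S;\R^2)$ is a positive multiple of $\int_\Gamma(x-\bar x)^2X\cdot\nu$. Since $(x-\bar x)^2$ is not constant on $\Gamma$, we can make it non-zero while $\int_\Gamma X\cdot\nu=0$. If $\sigma_2<0$, then by \eqref{var} the map $\id+tX$ changes $J_0$ by $\alpha t-\alpha'|t|+o(t)$ with $\alpha'>0$, and the area by $O(t^2)$. This contradicts \eqref{pen}. Hence $\sigma_2>0$ and, by \eqref{H}, $S$ is convex and $\bar x\in S$.

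If the first claim fails, then $1$ and the real and imaginary parts of $(x-\bar x)^2$ are linearly dependent on $\Gamma$. So $\Gamma$ lies on a rectangular hyperbola, or on a pair of lines, with centre $\bar x$. It contains no closed curve, hence one of its arcs ends tangentially on $\partial S$. The tangent line at that point supports $S$. But it either passes through $\bar x$ or separates the arc from $\bar x$, which is impossible.

We can now choose $\lambda$, uniquely, so that the integral in \eqref{var} vanishes for all $X_i$, $i\ge1$. Suppose that $(\id+tX)(E)\subset S$ for small $t>0$. The implicit function theorem gives $\mu(t)=O(t)$ such that $E_t=(\id+tX+\sum\mu_i(t)X_i)(E)$ satisfies $N(E_t)=N(E)$. Therefore
\[
0\le J_0(E_t)-m_0=\cL(E_t)-\cL(E)=t\int_{\partial E}(\gamma\kappa+f)X\cdot\nu+O(t^{1+\theta}).
\]
Since $\kappa=\kappa_S$ a.e.\ on $\Sigma$, the remaining claims follow by taking $X\in C_c^\infty(S;\R^2)$, then $X=-\zeta X_0$ with $\zeta\ge0$, and finally $X=-X_0$.
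\end{proof}

\begin{definition}\label{def:K}
With this $\lambda$ and $\Phi=\Phi_E$, let
\[
g:=b+\sigma(1-c)\frac{|\nabla\Phi|^2}{u_E^2}\quad\text{in }S.
\]
We set $\Pi(E)=\int_\Sigma p$ and define $K(E)$ by \eqref{K}, with traces taken from $E$. We denote by $K_0(E)$ the first line of the right-hand side of \eqref{K}.
\end{definition}

By \eqref{T} we have $g=f-h$ in $E$ and $g=f+h/c$ in $S\setminus\overline E$. Moreover $T_2=(\partial_\tau\Phi)^2$ on $\partial E$, and this vanishes a.e.\ on $\Sigma$. Hence $p=-\gamma\kappa_S-g$ a.e.\ on $\Sigma$, and the first term of \eqref{K} equals
\begin{equation}\label{Kint}
\int_{\partial E}h\int_0^1\frac{dt}{c+(1-c)t}.
\end{equation}

\subsection{Lower and upper bounds for the phase field functional}

We first attach a regular set to any phase field near $E$.

\begin{lemma}\label{select}
Let $0\le r_\eps\to0$, and let $\varphi_\eps:S\to[0,1]$ converge to $1_E$. Let $F_\eps$ minimize $P(F)+\Lambda\|1_F-\varphi_\eps\|_1$ among $F\subset S_{r_\eps}$. If $\Lambda$ is fixed and large enough, then $F_\eps\to E$ and $P(F_\eps)\to P(E)$. For small $\eps$ the family $(F_\eps)$ is regular, and
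\[
|D(\varphi_\eps)-D(F_\eps)|\le C_1\|\varphi_\eps-1_{F_\eps}\|_1,
\]
with $C_1$ independent of $\Lambda$.
\end{lemma}

\begin{proof}
Comparison with $E\cap S_{r_\eps}$ and \eqref{calib} give
\[
P(E)+(\Lambda-C)|F_\eps\Delta E|\le P(F_\eps)+\Lambda|F_\eps\Delta E|\le P(E)+o(1),
\]
which proves the convergences. Again by \eqref{calib}, $P(F_\eps)\le P(A)+(\Lambda+C)|A\Delta F_\eps|$ for all bounded $A\subset\R^2$. By the regularity theory for such sets \cite[Chapters 21 and 26]{Ma}, the curves $\partial F_\eps$ converge to $\partial E$ as $C^1$ graphs, and their curvature is at most $\Lambda+C$. So the family is regular. By interpolation the graphs converge in $C^{1,1/2}$. Hence, for small $\eps$, Lemma \ref{holder} bounds $\|e_{F_\eps}\|_\infty$ independently of $\Lambda$, and \eqref{lip} applies.
\end{proof}

Let $F_\eps\to E$ be a regular family with $P(F_\eps)\to P(E)$. We say that a family of sets or functions is \emph{close} to $F_\eps$ if it is $C\eta|\log\eta|^3$-close for some $C$. The error in \eqref{exp} is then $o(\eta)$. By Lemma \ref{holder} and \eqref{ident}, along a subsequence the fields $e^\pm$ of $F_\eps$ converge uniformly to an admissible choice of such fields for $E$. So we may assume that $f_{F_\eps}\to f$ and $h_{F_\eps}\to h$ uniformly on $\overline S$. This choice affects neither $g$ nor the values of $f$ and $h$ on $\partial E$.

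\begin{lemma}\label{move}
Let $A_\eps\subset S$ be close to $F_\eps$, and let $0\le t_\eps\le C\eta|\log\eta|^3$.
\begin{itemize}
\item[(a)] If $X_\eps$ is bounded in $C^3$ and $A'_\eps=(\id+t_\eps X_\eps)(A_\eps)\subset S$, then $A'_\eps$ is close to $F_\eps$ and
\[
\cL(A'_\eps)=\cL(A_\eps)-t_\eps\int_\Sigma p\,X_\eps\cdot n+o(t_\eps+\eta).
\]
\item[(b)] If $|N_\eps-N(A_\eps)|\le t_\eps$, there is $A'_\eps$ close to $F_\eps$, equal to $A_\eps$ outside a fixed compact subset of $S$, with $N(A'_\eps)=N_\eps$ and $\cL(A'_\eps)=\cL(A_\eps)+o(t_\eps+\eta)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) we may assume that $t_\eps>0$ and $X_\eps\to X$ in $C^2(\overline S)$. Closeness follows from $|A'_\eps\Delta A_\eps|+|P(A'_\eps)-P(A_\eps)|\le Ct_\eps$. The measures $(1_{A'_\eps}-1_{A_\eps})/t_\eps$ are bounded and converge weakly-$*$ to $X\cdot\nu\,\mathcal H^1|_{\partial E}$. Since $P(A_\eps)\to P(E)$, Reshetnyak's continuity theorem gives $(P(A'_\eps)-P(A_\eps))/t_\eps\to\int_{\partial E}\kappa X\cdot\nu$. Now apply \eqref{exp} to both sets and use Lemma \ref{mult}.

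For (b), the maps $\mu\mapsto N((\id+\sum\mu_iX_i)(A_\eps))$ converge in $C^2$ near $0$ to the map of Lemma \ref{mult}. So they attain the value $N_\eps$ at some $|\mu|\le2t_\eps$, and (a) applies.
\end{proof}

The next result is the core of the proof. We select one level set of the phase field, cut off its part near $\partial S$, and pay for the cut with the energy of the boundary layer.

\begin{proposition}\label{lower}
Let $\varphi_\eps\in\mathcal U_{\rm ad}$ converge to $1_E$ along a sequence $\eps\to0$, with $J_\eps(\varphi_\eps)\le m_0+C\delta_\eps$. Along a subsequence, there are sets $A_\eps\subset S_{\delta_\eps}$ of area $M$, converging to $E$, such that
\begin{align}
J_\eps(\varphi_\eps)&\ge J_0(A_\eps)+\eta K(E)+o(\eta),\label{low1}\\
J_0(A_\eps)&\ge m_0+\delta_\eps\Pi(E)+o(\delta_\eps).\label{low2}
\end{align}
\end{proposition}

\begin{proof}
We omit the index $\eps$ from $\varphi_\eps$, $\delta_\eps$ and $F_\eps$, where $F_\eps$ is given by Lemma \ref{select} with $r_\eps=0$ and $\gamma\Lambda>C_0+C_1$. Put $t_0=\eta^{3/4}$, $A_t=\{\varphi>t\}$ and
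\[
U=\{t_0<\varphi<1-t_0\},\qquad r=\varphi(1-\varphi)-\eta|\nabla\varphi|1_U.
\]
Completing the square in $U$ and using the coarea formula, we have
\begin{equation}\label{coarea}
G_\eps(\varphi)\ge\int_{t_0}^{1-t_0}H'(t)P(A_t)\,dt+\frac3\eta\int_Sr^2.
\end{equation}

\emph{Step 1: $\varphi$ is close to $F$.} Let $\varrho=\|1_F-\varphi\|_1$, $\varrho_t=\|1_{A_t}-\varphi\|_1$, $Y=\int\varphi(1-\varphi)$ and $P_*=P(F)+\Lambda\varrho$. Then $Y\le\varrho$ and $H'(t)\varrho_t\le6Y$. By the choice of $F$, both integrands in
\[
Z:=\int_{t_0}^{1-t_0}H'(t)\big(P(A_t)+\Lambda\varrho_t-P_*\big)\,dt+\frac3\eta\int_Sr^2
\]
are non-negative. Hence
\begin{equation}\label{levels}
\int_{t_0}^{1-t_0}P(A_t)\,dt\le P_*+Z/t_0,
\end{equation}
and so
\[
Y=\int_Sr+\eta\int_{t_0}^{1-t_0}P(A_t)\,dt\le C\sqrt{\eta Z}+C\eta+\eta^{1/4}Z.
\]
For small $\eps$, \eqref{coarea} now gives
\[
G_\eps(\varphi)\ge P_*-Ct_0^2-6\Lambda Y+Z\ge P_*+Z/2-C\eta.
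\]
On the other hand, Lemma \ref{select} and \eqref{pen} give
\[
\gamma G_\eps(\varphi)\le m_0+C\delta-D(\varphi)\le\gamma P(F)+(C_0+C_1)\varrho+C\delta.
\]
Therefore $Y+\varrho+Z\le C\delta$ and $G_\eps(\varphi)\le P(F)+C\delta$. In particular, $\varphi$ is close to $F$.

\emph{Step 2: choice of a level.} Let
\begin{align*}
Q(t)&=\gamma\big(P(A_t)-P(F)\big)+\int_Sf_F(1_{A_t}-1_F),\\
k(x,t)&=(1-2t)f_F(x)+\frac{h_F(x)}{c+(1-c)t}.
\end{align*}
We have $\varphi=H(\varphi)+\varphi(1-\varphi)(1-2\varphi)$ and $H(\varphi)=\int_0^1H'(t)1_{A_t}\,dt$. Thus \eqref{exp} and \eqref{coarea} yield
\begin{equation}\label{split}
L(\varphi)+\gamma G_\eps(\varphi)\ge\cL(F)+I+\frac{3\gamma}\eta\int_Sr^2+\int_S\varphi(1-\varphi)k(x,\varphi)+o(\eta),
\end{equation}
where $I=\int_{t_0}^{1-t_0}H'Q\,dt$. By Step 1, $I\le C\delta$. By \eqref{calib},
\[
Q(t)\ge-C|A_t\Delta F|\qquad\text{and}\qquad|A_t\Delta F|\le\frac{C\delta}{t(1-t)}.
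\]
Let $t_1=|\log\eta|^{-2}$. Restricting the integral $I$ to $(t_1,1-t_1)$ increases it by at most $C\delta t_1=o(\eta)$. On this interval $H'\,dt$ has mass $1-O(t_1^2)$, and $l(t)=\log\frac t{1-t}$ has mean zero. Fix $\vartheta\in(0,1)$. By averaging, there is $t=t_\eps\in(t_1,1-t_1)$ such that, with $l=l(t)$ and $\Pi=\Pi(E)$,
\begin{equation}\label{choice}
Q(t)-\eta\Pi l+\vartheta(\eta|l|+\varrho_t)\le I+C\vartheta\eta+6\vartheta Y+o(\eta).
\end{equation}
Note that $\eta|l|=o(\delta)$. The set $A=A_t$ is close to $F$, because $|A\Delta F|\le C\delta/t_1$ and $Q(t)\le C\delta$. Hence $\cL(A)=\cL(F)+Q(t)+o(\eta)$.

\emph{Step 3: bulk and interface terms.} Let $\tilde k=k-6\vartheta$. Then
\[
\int_S\varphi(1-\varphi)\tilde k(x,\varphi)=\int_Sr\,\tilde k(x,\varphi)+\eta\int_{t_0}^{1-t_0}\int_{\partial^*A_{t'}}\tilde k(x,t')\,d\mathcal H^1dt'.
\]
Since $|U|\le C\delta/t_0$ and $\int r^2\le C\eta\delta$, we have $\int_U|r|=o(\eta)$. Outside $U$ we have $r\ge0$, and so $3\gamma r^2/\eta+r\tilde k\ge-\eta\tilde k_-^2/(12\gamma)$. The function $k(x,\varphi)$ is bounded, and converges in measure to $-g$ in $E$ and to $g$ in $S\setminus E$.

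In the last integral, $A_{t'}\to E$ for each $t'\in(0,1)$, and the right-hand side of \eqref{levels} tends to $P(E)$. Add a constant to make $\tilde k$ positive, apply lower semicontinuity and Fatou's lemma, and subtract the constant using \eqref{levels}. Since $\int_0^1(1-2t')\,dt'=0$, the lower limit of the double integral is at least \eqref{Kint} minus $C\vartheta$. Combining these facts with \eqref{split} and \eqref{choice}, we get
\begin{equation}\label{three}
\begin{split}
L(\varphi)+\gamma G_\eps(\varphi)\ge{}&\cL(A)-\eta\Pi l+\vartheta(\eta|l|+\varrho_t)+\frac{3\gamma}\eta\int_Sr_-^2\\
&+\eta\big(K_0(E)-C\vartheta\big)+o(\eta),
\end{split}
\end{equation}
with $C$ independent of $\vartheta$.

\emph{Step 4: the boundary layer.} The function $p=-\gamma\kappa_S-f$ is continuous on all of $\partial S$. Choose a smooth $\bar p$ on $\partial S$ with $p_++\vartheta\le\bar p\le p_++2\vartheta$. Set $a=\frac12(1+\log(12\gamma/\bar p))$, extend it smoothly so that it is constant along normals near $\partial S$, and let
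\[
\Omega=\{d>\delta+\eta(a+l)\}.
\]
For $y\in\partial S$, let $\ell(y)$ be the length of the part of $A\setminus\Omega$ on the normal segment $\{y-\eta sn(y):0<s<|\log\eta|\}$, and let
\[
\omega(y)=3\int_0^{|\log\eta|}r_-^2(y-\eta sn(y))\,ds,\qquad\text{so that}\quad\int_{\partial S}\omega\le\frac{3+o(1)}\eta\int_Sr_-^2.
\]
We claim that, uniformly for a.e.\ $y$,
\begin{equation}\label{cut}
\ell(y)\le(1+o(1))\frac{\gamma\,\omega(y)}{\bar p(y)}+o(\eta).
\end{equation}
This is clear if $\omega>\eta^{3/4}$, so assume that $\omega\le\eta^{3/4}$. Let $\phi(s)$ be $\varphi(y-\eta sn(y))$ truncated to $[t_0,1-t_1]$. Then $\phi(0)=t_0$ and $\phi'\le\phi(1-\phi)+r_-$. By the Cauchy--Schwarz inequality,
\[
\int_{s_1}^{|\log\eta|}e^{-s}r_-\,ds\le e^{-s_1}\sqrt{\omega/6}\qquad\text{for }0\le s_1\le|\log\eta|.
\]
Gronwall's lemma gives $\phi\le2\eta^{1/8}$ for $s\le\frac14|\log\eta|$. The function $v=\phi/(1-\phi)$ satisfies $(e^{-s}v)'\le e^{-s}r_-(1-\phi)^{-2}$. Integrating, and splitting the integral at $\frac14|\log\eta|$, we obtain
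\[
e^{-s}v(s)\le2t_0+\big(1+C\eta^{1/8}+t_1^{-2}\eta^{1/4}\big)\sqrt{\omega/6}=:e^{-B}.
\]
Thus $6e^{-2B}\le(1+o(1))\omega+o(\eta)$. At points of $A$ we have $v>e^l$, so that $s>B+l$. Outside $\Omega$ we have $s\le\frac12|\log\eta|+a+l$. The elementary inequality $z_+\le\frac12e^{2z-1}$ now gives
\[
\ell\le\eta\big(\tfrac12|\log\eta|+a-B\big)_+\le\tfrac12e^{2a-1}e^{-2B}=\frac{6\gamma e^{-2B}}{\bar p},
\]
which proves \eqref{cut}.

\emph{Step 5: the competitor.} Let $A^1=A\cap\Omega$. The outer normal of $\Omega$ has an extension $\xi$ as in \eqref{calib} with $\dv\xi=\kappa_S+o(1)$ in $S\setminus\Omega$, namely the normalized gradient of $\eta a-d$. Hence $A^1$ is close to $F$ and, by \eqref{calib} and \eqref{exp},
\[
\cL(A^1)\le\cL(A)+\int_{\partial S}(p_++o(1))\,\ell+o(\eta).
\]
The set $A^2=(\id+\eta(a+l)X_0)(A^1)$ lies in $S_\delta$, and
\[
|N(A^2)-N(\varphi)|\le C\Big(\varrho_t+\int_{\partial S}\ell+\eta+\eta|l|\Big).
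\]
Lemma \ref{move}(b) gives $A^3\subset S_\delta$, close to $F$, with $N(A^3)=N(\varphi)$. By both parts of that lemma,
\[
\cL(A^3)\le\cL(A)+\int_{\partial S}(p_++o(1))\,\ell-\eta\int_\Sigma pa-\eta\Pi l+o(\eta+\eta|l|+\varrho_t).
\]
Since $\max p_+/\bar p<1$, \eqref{cut} bounds the first integral by $\frac{3\gamma}\eta\int r_-^2+o(\eta)$. We insert this in \eqref{three} and recall that $D-L$ is a function of $N$. The result is
\[
J_\eps(\varphi)\ge J_0(A^3)+\eta\Big(K_0(E)+\int_\Sigma pa-C\vartheta\Big)+o(\eta).
\]
Next, apply Lemma \ref{move}(a) to $(\id+\delta X_0)(A^3)\subset S$, and restore the value of $N$ by Lemma \ref{move}(b). This produces an admissible set, so $m_0\le J_0(A^3)-\delta\Pi+o(\delta)$. As $\vartheta\to0$, the integral $\int_\Sigma pa$ tends to the last term of \eqref{K}. A diagonal argument concludes the proof.
\end{proof}

\begin{proposition}\label{upper}
Let $A_\eps\subset S_{\delta_\eps}$ have area $M$ and converge to $E$ along a sequence $\eps\to0$. Along a subsequence, there are $\varphi_\eps\in\mathcal U_{\rm ad}$, converging to $1_E$, such that
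\begin{equation}\label{up}
J_\eps(\varphi_\eps)\le J_0(A_\eps)+\eta K(E)+o(\eta).
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{select} to $1_{A_\eps}$ with $r_\eps=\delta_\eps$. Then $J_0(F_\eps)\le J_0(A_\eps)-(\gamma\Lambda-C_1)|F_\eps\Delta A_\eps|$. For large $\Lambda$, this gain pays for restoring the area as in \eqref{pen}. So we may assume that $A_\eps=F_\eps=:F$ is a regular family with $P(F)\to P(E)$.

\emph{Step 1: construction.} Fix a smooth function $a$ that is constant along normals near $\partial S$. Fix also $\zeta\in C_c^\infty(S\setminus\partial E)$ with $\zeta\le0$ in $E$ and $\zeta\ge0$ outside $E$. For $\mu$ in a fixed ball, the sets
\[
F'=\Big(\id-\eta aX_0+\eta\sum\mu_iX_i\Big)(F)\subset\{d>\delta_\eps+\eta a\}
\]
form a regular family. By Lemma \ref{move}(a), $\cL(F')=\cL(F)+\eta\int_\Sigma pa+o(\eta)$. With $d'=d_{F'}$, define
\[
q=\frac1{1+e^{-d'/\eta}},\qquad z=\sqrt\eta\,\exp\Big(-\frac d\eta-a+\sqrt\eta\Big),
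\]
and, in $S$, $\varphi^0=(q-z)_+$ and $\varphi=\varphi^0+\eta\zeta$. Since $a$ is Lipschitz, $-d'\ge\delta_\eps+\eta a-C\eta\delta_\eps$ on $\partial S$, and so $q\le z$ there. Hence $\varphi\in W_0^{1,2}(S)$ and $0\le\varphi\le1$ for small $\eps$. Moreover,
\begin{equation}\label{small}
\|\varphi^0-q\|_{L^1(\R^2)}\le\int_Sz+\int_{\R^2\setminus S}q=O(\eta^{3/2}).
\end{equation}

\emph{Step 2: energy.} Since $|\nabla d'|=1$ a.e.,
\[
G_\eps(\varphi^0)=\int\nabla H(\varphi^0)\cdot\nabla d'+\frac3\eta\int\big|\eta\nabla\varphi^0-\varphi^0(1-\varphi^0)\nabla d'\big|^2.
\]
We have $\eta\nabla q=q(1-q)\nabla d'$, so the vector in the last integral has length at most $z+\eta|\nabla z|\le(2+C\eta)z$. The last term is therefore at most $6\eta\int_{\partial S}e^{-2a}+o(\eta)$.

In the first integral we cut off $\nabla d'$ outside $\{|d'|<r_0\}$, with an exponentially small error, and integrate by parts. By \eqref{small} the result is
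\[
P(F')-\int_{\{|d'|<r_0\}}(H(q)-1_{F'})\Delta d'+o(\eta).
\]
This last integral vanishes: in normal coordinates $\Delta d'\,dx=-\kappa(y)\,dy\,dt$, and $H(q)-1_{F'}$ is odd in $t$. On the support of $\zeta$, the function $\varphi^0$ is exponentially close to $1_E$ in $W^{1,\infty}$. Thus
\[
G_\eps(\varphi)\le P(F')+6\eta\int_{\partial S}e^{-2a}+3\eta\int_S\zeta^2+o(\eta).
\]
In particular, $\varphi$ is close to $F'$. We evaluate \eqref{exp} in normal coordinates, using \eqref{small} and the oddness of $q-1_{F'}$. This shows that $(L(\varphi)-L(F'))/\eta$ tends to \eqref{Kint} plus $\int_Sg\zeta$. Altogether, uniformly in $\mu$,
\begin{equation}\label{total}
\begin{split}
\frac{L(\varphi)+\gamma G_\eps(\varphi)-\cL(F)}\eta\le{}&\frac{|\log c|}{1-c}\int_{\partial E}h+\int_S(3\gamma\zeta^2+g\zeta)\\
&+\int_\Sigma pa+6\gamma\int_{\partial S}e^{-2a}+o(1).
\end{split}
\end{equation}

\emph{Step 3: constraints and optimization.} We have $\|\varphi-1_{F'}\|_1\le C\eta+o(\eta)$, and therefore $|N(\varphi)-N(F)-\eta\mu|\le C\eta+o(\eta)$, with $C$ independent of the ball in which $\mu$ varies. If this ball is large, the continuous map $\mu\mapsto\mu-(N(\varphi)-N(F))/\eta$ sends it into itself for small $\eps$. By Brouwer's theorem, $N(\varphi)=N(F)$ for some $\mu$. Then $\varphi\in\mathcal U_{\rm ad}$, and the left-hand side of \eqref{total} is $(J_\eps(\varphi)-J_0(F))/\eta$.

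Finally, let $\zeta$ tend in $L^2$ to $(g_-1_{S\setminus E}-g_+1_E)/(6\gamma)$. Take $a=\frac12\log(12\gamma/\bar p)$, where $\bar p$ is a mollification of $p1_\Sigma+\vartheta$ on $\partial S$. Letting first the mollification radius and then $\vartheta>0$ tend to zero, the sum of the four integrals in \eqref{total} tends to $K(E)$. A diagonal argument gives \eqref{up}.
\end{proof}

\subsection{Sharp interface expansion}

Let $\cJ_\eps$ be the extension of $J_\eps$ by $+\infty$ to $L^1(S)$. Let $\cJ_0^\delta$ be equal to $J_0$ on subsets of $S_\delta$ of area $M$, and to $+\infty$ elsewhere in $L^1(S)$. For small $\delta$, its minimum $m(\delta)$ is attained, by the direct method.

\begin{theorem}\label{main}
Assume \eqref{H}. In the strong topology of $L^1(S)$, the following hold as $\eps\to0$.
\begin{itemize}
\item[(i)] $(\cJ_\eps-m_0)/\delta_\eps$ $\Gamma$-converges to the functional equal to $\Pi$ on $\cM$ and to $+\infty$ elsewhere.
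\item[(ii)] For every $E\in\cM$ and all real numbers $m_\eps$,
\[
\Big(\Gamma\text{-}\liminf\frac{\cJ_\eps-m_\eps}\eta\Big)(E)=\Big(\Gamma\text{-}\liminf\frac{\cJ_0^{\delta_\eps}-m_\eps}\eta\Big)(E)+K(E),
\]
and the same identity holds with $\Gamma$-$\limsup$ on both sides.
\item[(iii)] $(\cJ_\eps-m_0)/\eta$ $\Gamma$-converges to the functional equal to $K$ on $\{E\in\cM:\Pi(E)=0\}$ and to $+\infty$ elsewhere.
\end{itemize}
\end{theorem}

\begin{proof}
Outside $\cM$, the limits in (i) and (iii) are $+\infty$ by the $\Gamma$-convergence of $J_\eps$ to $J_0$ \cite[Theorem 3.4]{DMW}. Let $E\in\cM$.

Inequality \eqref{low1} needs no energy bound: along a sequence with $(\cJ_\eps(\varphi_\eps)-m_0)/\delta_\eps\to+\infty$, it holds for $A_\eps=E_{\delta_\eps}$ by \eqref{push}. Nor is a subsequence needed. Indeed, consider the infimum of
\[
|A\Delta E|+\eta^{-1}\big(J_0(A)+\eta K(E)-\cJ_\eps(\varphi_\eps)\big)_+
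\]
over $A\subset S_{\delta_\eps}$ of area $M$ and finite perimeter. It tends to zero along a subsequence of any sequence $\eps\to0$, hence it tends to zero. The same reasoning applies to \eqref{up}. These two inequalities give (ii).

Applying \eqref{up} to $E_{\delta_\eps}$, and noting that $\delta_\eps^{1+\theta}=o(\eta)$, we find $\varphi_\eps\to1_E$ with
\begin{equation}\label{recovery}
J_\eps(\varphi_\eps)\le m_0+\delta_\eps\Pi(E)+\eta K(E)+o(\eta).
\end{equation}
This proves the upper bounds in (i) and (iii). The lower bound in (i) follows from \eqref{low1} and \eqref{low2}. The lower bound in (iii) follows from (i) if $\Pi(E)>0$, and from \eqref{low1} and $J_0(A_\eps)\ge m_0$ if $\Pi(E)=0$.
\end{proof}

\begin{corollary}\label{cor}
The functional $\Pi$ attains its minimum $\Pi_*\ge0$ over $\cM$, on a set $\cM_*$. Every limit point of minimizers of $J_\eps$ belongs to $\cM_*$, and
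\[
\min J_\eps=m_0+\frac{\Pi_*}{\sqrt2}\,\eps|\log\eps|+o(\eps|\log\eps|),\qquad m(\delta)=m_0+\delta\Pi_*+o(\delta).
\]
Moreover:
\begin{itemize}
\item[(a)] If $K$ takes a single value $K_*$ on $\cM_*$, then $\min J_\eps=m(\delta_\eps)+\eta K_*+o(\eps)$.
\item[(b)] If $m(\delta)=m_0+\delta\Pi_*+o(\delta/|\log\delta|)$, as is always the case when $\Pi_*=0$, then the limit points of minimizers of $J_\eps$ minimize $K$ over $\cM_*$, and
\[
\min J_\eps=m_0+\delta_\eps\Pi_*+\eta\min_{\cM_*}K+o(\eps).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Minimizers of $J_\eps$ exist and are precompact in $L^1(S)$ as $\eps\to0$ \cite[Theorem 3.3 and Corollary 3.5]{DMW}. So Theorem \ref{main}(i) gives the assertions on $\cM_*$ and the first formula. If they converge to $E\in\cM_*$ along a sequence, then by \eqref{low1}
\begin{equation}\label{minlow}
\min J_\eps\ge m(\delta_\eps)+\eta K(E)+o(\eta).
\end{equation}
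By \eqref{push}, $m_0\le m(\delta)\le m_0+\delta\Pi_*+O(\delta^{1+\theta})$. Hence minimizers of $\cJ_0^{\delta_\eps}$ converge along a subsequence to some $E'\in\cM$. Proposition \ref{upper} then gives $\varphi_\eps\to1_{E'}$ with
\[
J_\eps(\varphi_\eps)\le m(\delta_\eps)+\eta K(E')+o(\eta).
\]
By Theorem \ref{main}(i), $m(\delta_\eps)\ge m_0+\delta_\eps\Pi(E')+o(\delta_\eps)$. This shows that $E'\in\cM_*$ and proves the expansion of $m$. Together with \eqref{minlow}, it also proves (a). Part (b) follows by comparing \eqref{minlow} with \eqref{recovery}, written for an arbitrary element of $\cM_*$.
\end{proof}

\begin{remark}
The alternative in \eqref{H} was used only in Lemma \ref{mult}. It can be dropped unless some minimizer has $RM=0$ and its whole free interface lies on a possibly degenerate rectangular hyperbola centred at $\bar x$. We do not treat that case, in which the multiplier need not be unique.
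\end{remark}

\section{Explicit examples}\label{sec:ex}

\subsection{The circular tube}

Let $S=B_R$, $\sigma_2=0$ and $\sigma_1,\sigma_3\le0$, so that both rigidities are maximized. Write $M=\pi(R^2-\rho^2)$ and $k=-(1-c)(\sigma_1E_{\rm norm}/2+\sigma)$, and assume that
\begin{equation}\label{tube}
\gamma\Big(\frac2{\rho^3}+\frac{8R}{(R^2-\rho^2)^2}\Big)<k.
\end{equation}
The data listed for the tube experiment of \cite[Section 4.3]{DMW} satisfy this condition: there $R=0.7$, $\rho^2=0.24$, $\gamma=0.5$, and the two sides are about $53$ and $102$.

We claim that the annulus $E=\{\rho<|x|<R\}$ is the only minimizer of $J_0$. Taking $w=0$ in \eqref{DT} and replacing $\bar x$ by $0$, we get
\[
J_0(A)\ge\text{const}-k\int_A|x|^2+\gamma P(A),
\]
with equality for radial sets. Let $r=|x|$, and let $\xi$ be the radial field whose radial component is
\[
-\frac{3r}{2\rho}+\frac{r^3}{2\rho^3}\quad(r\le\rho),\qquad-1+\frac{2R(r^2-\rho^2)^2}{r(R^2-\rho^2)^2}\quad(\rho\le r\le R).
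\]
Then $|\xi|\le1$ and $\xi=\nu$ on $\partial E$. By \eqref{tube}, the function $\gamma(\dv\xi+1/\rho)-k(r^2-\rho^2)$ is positive for $r<\rho$ and negative in $E$. The claim follows from \eqref{calib}. The same argument applies to subsets of $B_{R-\delta}$, so $m$ is smooth near $0$.

Here $e_E=x^\perp$ and $\partial_\tau\Phi=0$. Lemma \ref{mult} gives
\[
g=\frac\gamma\rho-k(r^2-\rho^2),\qquad p=k(R^2-\rho^2)-\gamma\Big(\frac1R+\frac1\rho\Big),
\]
and $p>0$ by \eqref{tube}. Moreover, $g_-=0$ in $S\setminus E$ and $\int_Eg_+^2=\pi\gamma^3/(3k\rho^3)$. By Corollary \ref{cor}(b),
\[
\min J_\eps=m_0+\pi Rp\,\eta\Big(1+\log\frac{12\gamma}{p\,\eta}\Big)-\frac{\pi\gamma^2}{36k\rho^3}\,\eta+o(\eps).
\]
In particular, the rate $\eps|\log\eps|$ cannot be improved.

\subsection{A free inclusion}

Let $\sigma_1=\sigma_2=\sigma_3=0$ and $M=\pi\rho^2$, and suppose that $S$ contains a closed disc of radius $\rho$. The minimizers of $J_0$ are discs, with $g=-\gamma/\rho$ and $\Pi=0$. Hence
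\[
\min J_\eps=2\pi\gamma\rho-\frac{\gamma(|S|-M)}{12\rho^2}\,\eta+o(\eps),
\]
and the error is exactly of order $\eps$.

\section*{Conclusions}

Under assumption \eqref{H}, we have extended the $\Gamma$-convergence theorem of \cite{DMW} to a description of the phase field functional with error $o(\eps)$. If all optimal shapes press against the boundary of the cross-section, the minimal values converge at the exact rate $\eps|\log\eps|$, and the phase field selects shapes with the least total contact force. Otherwise the error is $O(\eps)$.

The coefficients $\Pi$ and $K$ can be computed from a sharp interface minimizer and its Prandtl stress function alone. They separate the effects of the Dirichlet condition, of the deviation of the phase field from the wells, and of the linear interpolation of the shear modulus across the interface.

\end{document}
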